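# Exact Convergence Condition and Worst-Case Rates for Random Coordinate Minimization with Transverse Directions in Constrained Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the random coordinate minimization method with eventual transverse directions of Calafiore, Novara and Possieri. We consider polynomial problems of degree at most $d$ in $n\ge2$ variables whose feasible sublevel sets are compact. We give a geometric condition that is necessary and sufficient for the set of global minimizers to be asymptotically stable in probability. It is strictly weaker than the known positive-measure assumption. Whenever it holds, accuracy $\varepsilon$ is reached with probability $1-\sigma$ in $O(\varepsilon^{-\beta}\log(2/\sigma))$ iterations, where $\beta\le C_nd^n$, $C_n$ is explicit, and the implied constant depends on the problem. For each fixed $n\ge3$, the order $d^n$ is optimal. If every minimizer has at most $r$ active constraints, with independent gradients, then the optimal exponent valid for all degrees is $\min\{r+1,(n+r-1)/2,n-1\}$.**

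## I. Introduction

Robustness analysis and nonlinear control design often require the global minimum of a polynomial under polynomial constraints. Moment and sum-of-squares relaxations [4] bound this minimum through semidefinite programs, whose size grows quickly with the dimension and the degree.

Calafiore, Novara and Possieri [1] proposed a method that only solves univariate problems. It minimizes along random coordinates and switches to a uniformly random line when no coordinate offers enough progress. Related versions appear in [2], [3]. Theorem 1 of [1] states that the set of minimizers is asymptotically stable in probability if each of its neighborhoods meets the feasible set in positive measure. That theorem gives no rate, and its assumption excludes every nontrivial equality constraint. The iteration bounds discussed in [1], based on [2, Thm. 2], require knowledge of the solution set.

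Other analyses of random search also rely on volume or on convexity. Positive-measure assumptions go back to Solis and Wets [5]. Stich, Müller and Gärtner [6] give rates for random line search on unconstrained convex problems. The closest quantitative global result known to us is that of Cartis, Massart and Otemissov [7]. For Lipschitz objectives and random lines it yields $O(\varepsilon^{-(n-1)})$ iterations, provided that a ball around a minimizer is feasible. Gupta et al. [8] obtain a rate for unconstrained subspace search in terms of a gap parameter, whose positivity is assumed. Greenstein and Hallak [9] treat convex feasible sets and prove directional stationarity.

The purpose of this paper is to determine when the method of [1] converges, and how fast. Assuming compact feasible sublevel sets, we prove the following.

- Asymptotic stability is equivalent to a tangency condition, and also to a polynomial iteration bound with exponent at most $C_nd^n$ (Theorem 1). This covers many feasible sets of measure zero (Corollary 1).
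- For $n\ge3$, an exponent of at least $d^n-1$ can be necessary, even under the assumption of [1] (Proposition 1).
- If the active gradients are independent at the minimizers, an exponent independent of the degree suffices, and we find the best one (Theorem 2 and Proposition 2). The minimizers need not be isolated, and no second-order or strict complementarity condition is imposed.

## II. Problem statement

### A. Notation

We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^n$, $n\ge2$, and $\mu$ for the uniform probability on $\mathbb S$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, on the parameter $\omega$ of the method and on a bound $T$ for the initial error. They never depend on the current point, the iteration or the accuracy.

We use the following standard facts [10].

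**(F1)** A semialgebraic set is a finite union of smooth manifolds. A semialgebraic subset of $\mathbb R^p$ either has nonempty interior, or has dimension less than $p$ and lies in the zero set of a nonzero polynomial. The latter holds for the critical values of a smooth semialgebraic map into $\mathbb R^p$.

**(F2)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\delta>0$ is given, for small $\delta$, by a convergent Laurent series in some root $\delta^{1/q}$, with finitely many negative powers.

**(F3)** If $g\in\mathbb R[x]$ is irreducible and does not divide $p$, then $\{g=p=0\}$ has dimension at most $n-2$.

If a compact set $E\subset x+\rho\mathbb B$ has diameter at most $w$, then integration in polar coordinates centered at $x$ gives

$$\mu\{s:(x+\mathbb Rs)\cap E\ne\emptyset\}\ \ge\ c\,\frac{\operatorname{vol}(E)}{w\,\rho^{n-1}}. \tag{1}$$

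### B. Problem statement

Let $f,h_1,\dots,h_m\in\mathbb R[x]$ have degree at most $d$, where $d\ge2$ and no $h_i$ is the zero polynomial. Consider the polynomial minimization problem (PMP)

$$\left|\begin{array}{ll}\min & f(x),\\ \text{with} & x\in\Omega\doteq\{x\in\mathbb R^n: h_i(x)\le0,\ i=1,\dots,m\}.\end{array}\right. \tag{2}$$

An equality is written as two inequalities. As in [1], **we assume throughout that $\Omega\ne\emptyset$ and that either $\Omega$ is compact or $f$ is radially unbounded on $\Omega$.** Let $f^\star$ be the minimum, and set

$$V\doteq f-f^\star,\qquad \Omega_t\doteq\{x\in\Omega:V(x)\le t\},\qquad \mathcal A\doteq\Omega_0,\qquad n_0\doteq\lim_{t\downarrow0}\dim\Omega_t .$$

The sets $\Omega_t$, $t>0$, are compact and form a basis of neighborhoods of $\mathcal A$ in $\Omega$. Hence the positive-measure assumption of [1, Thm. 1] says exactly that $n_0=n$.

Fix $\omega>0$. Let $\mathcal J_1$ be the set of $x\in\Omega$ at which some feasible change of one coordinate lowers $f$ by at least $\omega$. Let $\mathcal J_2$ be the closure of the set of $x\in\Omega$ at which no such change lowers $f$ by more than $\omega$. We take the closure because [1] works with closed sets. Remark 1 covers the version without it.

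Let $G(x,s)$ be the set of minimizers of $f$ on $\Omega\cap(x+\mathbb Rs)$. The method of [1] is

$$x^{k+1}\in G(x^k,s^k). \tag{3}$$

A *coordinate step* is allowed if $x^k\in\mathcal J_1$, and draws $s^k$ uniformly among the coordinate directions. A *transverse step* is allowed if $x^k\in\mathcal J_2$, and draws $s^k$ from $\mu$. These distributions are conditional on the past. A *solution* is any such process, with all remaining choices made measurably and without knowledge of future draws. Along a solution $V$ is nonincreasing, and every step taken when $V<\omega$ is transverse.

The set $\mathcal A$ is *asymptotically stable in probability* [1] if, for all $\varepsilon,\sigma,\Delta>0$, there are $\delta>0$ and $K$ with the following two properties.

- Each solution starting within distance $\delta$ of $\mathcal A$ always stays within distance $\varepsilon$ of it, with probability at least $1-\sigma$.
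- Each solution starting within distance $\Delta$ of $\mathcal A$ stays within distance $\varepsilon$ of it for all $k\ge K$, with probability at least $1-\sigma$.

We call $\beta>0$ an *admissible exponent* if, for each $T>0$, there are $c,C$ such that every solution starting in $\Omega_T$ satisfies

$$\mathbb P\big(V(x^k)>\varepsilon\big)\le C\exp(-c\,k\,\varepsilon^\beta)\qquad\text{for all }k\ge1,\ \varepsilon>0. \tag{4}$$

In that case $O(\varepsilon^{-\beta}\log(2/\sigma))$ iterations give accuracy $\varepsilon$ with probability $1-\sigma$. Moreover, $\mathbb E V(x^k)=O(k^{-1/\beta})$ and, by the Borel–Cantelli lemma, $V(x^k)=O((\log k/k)^{1/\beta})$ almost surely.

## III. Convergence of random coordinate descent with eventual transverse directions

Let $\mathcal L(x)\doteq\{y\in\Omega:f(y)<f(x)\}$. We call $x\in\Omega\setminus\mathcal A$ *blind* if $\mu$-almost every line through $x$ misses $\mathcal L(x)$. Let $\Gamma(x)$ denote the mean decrease of $f$ in a transverse step from $x$. The first lemma describes blind points geometrically.

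**Lemma 1.** *A point $x\in\Omega\setminus\mathcal A$ is not blind if and only if $\mathcal L(x)$ contains a smooth manifold of dimension $n-1$ with an affine tangent hyperplane that does not pass through $x$. In that case $\Gamma$ has a positive lower bound on a neighborhood of $x$ in $\Omega$.*

*Proof.* Let $M$ be such a manifold, with tangent hyperplane at $y$ missing $x$. Shrink $M$ around $y$ so that $\sup_Mf<f(x)$. The line from $x$ to $y$, with direction $s_0$, crosses $M$ transversally. By the implicit function theorem, $x'+\mathbb Rs$ meets $M$ for all $(x',s)$ near $(x,s_0)$. Thus $x$ is not blind, and the bound on $\Gamma$ follows.

If there is no such manifold, decompose $\mathcal L(x)$ as in (F1). No piece has dimension $n$, and on every piece the map $y\mapsto(y-x)/\|y-x\|$ has rank less than $n-1$ everywhere. Its image is $\mu$-null by Sard's theorem, so $x$ is blind. □

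As in [1], we use $V$ as a Lyapunov function. The next lemma reduces (4) to an estimate near $\mathcal A$.

**Lemma 2.** *Suppose that $\mathcal J_2$ has no blind point and that $\Gamma\ge cV^{1+\beta}$ on $\Omega_{t_0}$, for some $\beta,t_0>0$. Then $\beta$ is admissible.*

*Proof.* By Lemma 1, $\Gamma\ge c$ on the compact set $\mathcal J_2\cap\{t_0\le V\le T\}$. A coordinate step has mean decrease at least $\omega/n$. Hence, writing $V_k=V(x^k)$,

$$\mathbb E[V_{k+1}\mid\text{past}]\le V_k-c_0V_k^{1+\beta}$$

for some $c_0>0$. For real $p\ge1$, let $a_k=\mathbb EV_k^p$. Since $V_{k+1}^p\le V_k^{p-1}V_{k+1}$, Jensen's inequality gives $a_{k+1}\le a_k-c_0a_k^{1+\beta/p}$. By convexity, $a_{k+1}^{-\beta/p}\ge a_k^{-\beta/p}+c_0\beta/p$ whenever $a_{k+1}>0$. Therefore

$$\mathbb P(V_k>\varepsilon)\le \varepsilon^{-p}a_k\le\Big(\frac{p}{c_0\beta k\varepsilon^\beta}\Big)^{p/\beta}.$$

Taking $p=c_0\beta k\varepsilon^\beta/\mathrm e$ proves (4) when this number is at least $1$. Otherwise (4) holds trivially, with $C=\mathrm e^{1/\beta}$ and $c=c_0/\mathrm e$. □

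The degree enters through the following auxiliary estimate. Its proof combines two standard devices: generic perturbation of the data [11] and counting of critical points [12]. Set $D(e)\doteq(2e-1)^n$.

**Lemma 3.** *Let $F,g,p_1,\dots,p_l$ be polynomials of degree at most $e$, with $e\ge2$. Let $M$ be either $\mathbb R^n$ or $\{g=0\}$, and fix $\varsigma\in\{-1,1\}$. Suppose that, for all small $\delta>0$, the sets*

$$\mathcal K_\delta=\{y\in M:p_i(y)\ge\varsigma\delta,\ i=1,\dots,l\}$$

*are nonempty and lie in a fixed ball. If $M=\{g=0\}$, suppose also that they contain no zero of $\nabla g$. Then $\phi(\delta)=\min_{\mathcal K_\delta}F$ satisfies $|\phi(\delta)-\phi(0^+)|\le C\delta^{1/D(e)}$ for small $\delta$.*

*Proof.* The limit $\phi(0^+)$ exists because $\phi$ is monotone and bounded. Consider minimizing $F(y)-a^\top y$ over $\{y\in M:p_i(y)\ge b_i\ \forall i\}$. The Lagrange equations for an active set $I$ are

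$$\nabla F(y)-\sum_{i\in I}\theta_i\nabla p_i(y)-\theta_0\nabla g(y)=a,\qquad p_i(y)=b_i\ \ (i\in I),\qquad g(y)=0. \tag{5}$$

If $M=\mathbb R^n$, omit $g$ and $\theta_0$ and put $M'=M$. Otherwise put $M'=M\cap\{\nabla g\neq0\}$.

For each $I$, apply (F1) to the maps $y\mapsto b_I$ and $(y,\theta)\mapsto(a,b_I)$ that (5) defines for $y\in M'$. The second is a map between manifolds of equal dimension. We obtain a nonzero polynomial $Q(a,b)$ with two properties whenever $Q(a,b)\ne0$:

- at feasible points of $M'$, the active gradients, including $\nabla g$ if present, are independent;
- every real solution of (5) with $y\in M'$ has a nonsingular Jacobian.

Fix $a$ and $b$ with $\varsigma b\in(1,2)^l$ and $Q(a,b)\ne0$. Then $Q(\delta a,\delta b)\ne0$ for small $\delta>0$. The feasible set for the data $(\delta a,\delta b)$ lies between $\mathcal K_\delta$ and $\mathcal K_{2\delta}$. Select a minimizer $y(\delta)$ semialgebraically. For small $\delta$ its active set is constant, and it has unique multipliers $\theta(\delta)$, say $j\le n$ of them.

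By (F2), $(y,\theta)(\delta)$ is a Laurent series in $\delta^{1/q}$, where we take $q$ minimal. Multiplying $\delta^{1/q}$ by the $q$-th roots of unity gives $q$ distinct series that solve the same system. Along each of them the Jacobian determinant is a nonzero series. Hence, for small $\delta$, the system has at least $q$ isolated complex solutions.

The system has $n$ equations of bidegree at most $(e-1,1)$ in $(y,\theta)$, and $j$ equations of bidegree at most $(e,0)$. The multihomogeneous Bézout theorem [13] bounds the number of isolated solutions by the coefficient of $X^nY^j$ in $((e-1)X+Y)^n(eX)^j$. Thus

$$q\le\binom nj(e-1)^{n-j}e^j\le D(e).$$

Since $y(\delta)$ is bounded, it follows that $y(\delta)=y(0^+)+O(\delta^{1/D(e)})$. Finally, $F(y(\delta))$ lies within $O(\delta)$ of the interval with endpoints $\phi(\delta)$ and $\phi(2\delta)$. So $F(y(0^+))=\phi(0^+)$, and monotonicity gives

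$$|\phi(\delta)-\phi(0^+)|\le|F(y(\delta))-F(y(0^+))|+O(\delta)\le C\delta^{1/D(e)}. \qquad\square$$

We can now state the main result. Define

$$\beta_0\doteq\begin{cases}(n-1)(2d-1)^n,& n_0=n,\\[2pt] 4n^2\big(2(n+1)^2d\big)^n,& n_0<n.\end{cases}$$

In both cases $\beta_0\le C_nd^n$, with $C_n=2^{n+2}n^2(n+1)^{2n}$.

**Theorem 1.** *Under the standing assumption of Section II-B, the following are equivalent for each $\omega>0$:*

*(a) $\mathcal J_2$ contains no blind point;*

*(b) $\mathcal A$ is asymptotically stable in probability for (3);*

*(c) the exponent $\beta_0$ is admissible.*

*Proof.* Since $V(x^k)$ is nonincreasing and the $\Omega_t$ form a basis of neighborhoods of $\mathcal A$, (c) implies (b). If $x\in\mathcal J_2$ is blind, then $x\in G(x,s)$ for almost every $s$, so some solution stays at $x$ forever almost surely. Thus (b) implies (a).

Assume (a). By Lemma 2, it suffices to find $t_0>0$ such that

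$$\text{a transverse step from any }x\in\Omega_{t_0}\setminus\mathcal A\text{ halves }V\text{ with probability at least }cV(x)^{\beta_0}. \tag{6}$$

We take $t_0<\min\{1,\omega\}$, so that $\Omega_{t_0}\subset\mathcal J_2$ has no blind point. Write $D=D(d)$.

**Case $n_0=n$.** Every $\Omega_t$ with $t>0$ has interior, so it contains a point at which all the $h_i$ are negative. Apply Lemma 3 with $F=V$, $M=\mathbb R^n$, $\varsigma=1$ and the polynomials $-h_i$ and $1-V$. Here $\phi(0^+)=0$. For small $\delta$ we obtain $y$ with $h_i(y)\le-\delta$ for all $i$ and $V(y)\le C\delta^{1/D}$.

A ball of radius $c\delta$ around $y$ is then feasible, and $V\le C\delta^{1/D}$ on it. For $\delta=cV(x)^D$ with $c$ small, this ball lies in $\Omega_{V(x)/2}$. By (1), the random line meets it with probability at least $c\delta^{n-1}$. This proves (6).

**Case $n_0<n$.** There is now no ball to aim at, and we use a piece of hypersurface instead.

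*Step 1: the relevant hypersurfaces.* List the irreducible factors of the $h_i$, up to scalar multiples. Call a factor $g$ *essential* if $\Omega_t\cap\{g=0\}$ has dimension $n-1$ for every $t>0$. A feasible point at which no factor vanishes is interior to $\Omega$. Since $n_0<n$, we can therefore decrease $t_0$ so that $\Omega_{t_0}$ is covered by the zero sets of the essential factors and a semialgebraic set of dimension at most $n-2$.

For each essential $g$, choose among $\partial_1g,\dots,\partial_ng,\,y^\top\nabla g$ a basis $w_1,\dots,w_q$ of their linear span modulo $g$. Then $1\le q\le n+1$, and

$$\nabla g(y)^\top(y-x)=\sum_{i=1}^q\alpha_{g,i}(x)\,w_i(y)\qquad\text{whenever }g(y)=0, \tag{7}$$

with affine functions $\alpha_{g,i}$. Put $\Lambda(x)=\max_{g,i}|\alpha_{g,i}(x)|$, or $\Lambda=0$ if no factor is essential.

*Step 2: a lower bound on $\Lambda$.* Suppose that $x\in\Omega_{t_0}\setminus\mathcal A$ and $\Lambda(x)=0$. By (7), for each essential $g$, all tangent hyperplanes of $\{g=0,\nabla g\ne0\}$ pass through $x$. By Step 1 and (F3), the rest of $\Omega_{t_0}$ has dimension at most $n-2$. Sard's theorem shows, as in Lemma 1, that $x$ is blind, which is impossible. Hence $\Omega_{t_0}\cap\{\Lambda=0\}\subset\mathcal A$. In particular, (6) is vacuous if no factor is essential.

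We claim that

$$\Lambda(x)\ge cV(x)^D,\qquad x\in\Omega_{t_0}. \tag{8}$$

If $\Lambda$ has no zero in $\Omega_{t_0}$, this follows from compactness. Otherwise choose $\rho$ with $\Omega_{t_0}\subset\rho\mathbb B$. Apply Lemma 3 with $F=-V$, $M=\mathbb R^n$, $\varsigma=-1$ and the polynomials $-h_i$, $t_0-V$, $\rho^2-\|y\|^2$ and $\pm\alpha_{g,i}$. As $\delta\downarrow0$, the compact sets $\mathcal K_\delta$ decrease to a nonempty subset of $\mathcal A$, so $\phi(0^+)=0$. Since $x\in\mathcal K_{\Lambda(x)}$, we get $V(x)\le C\Lambda(x)^{1/D}$ whenever $\Lambda(x)$ is small. This proves (8).

*Step 3: a generalized Wronskian.* We adapt the classical Wronskian test for linear independence [14]. Fix an essential $g$, and number the variables so that $\partial_ng\ne0$ as a polynomial. The vector fields

$$X_i=(\partial_ng)\,\partial_i-(\partial_ig)\,\partial_n,\qquad i<n,$$

annihilate $g$. They span the tangent spaces of $\{g=0,\partial_ng\ne0\}$, which is nonempty by (F3).

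Let $E_j(y)\subset\mathbb R^q$ be the span of the vectors $(Yw_1,\dots,Yw_q)(y)$, where $Y$ ranges over products of at most $j$ of these fields. On some connected open piece $P$ of the hypersurface, $E_0,\dots,E_q$ have constant dimensions. By (F3), the $w_i$ are linearly independent on $P$. In particular $\dim E_0=1$, so $E_j=E_{j+1}$ for some $j\le q-1\le n$.

The bundle $E_j$ is then closed under differentiation along $P$, so it is a constant subspace. It contains all the values of $(w_1,\dots,w_q)$ on $P$, and hence equals $\mathbb R^q$. Consequently there are products $Y_1,\dots,Y_q$, each of at most $n$ fields, such that

$$W\doteq\det[Y_jw_i]_{j,i=1}^q$$

is not divisible by $g$. Each entry has degree at most $(n+1)d$, so $\deg W\le e\doteq(n+1)^2d$. Write $D'=D(e)$.

*Step 4: a target point.* Let $p_1,\dots,p_l$ be $W$, $\partial_ng$ and the listed factors other than $g$. By (F3), each set $\Omega_t\cap\{g=0\}$, $t>0$, has a point at which none of them vanishes. One sign pattern occurs for arbitrarily small $t$. After changing the signs of the $p_i$, the set

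$$\mathcal Z=\{g=0,\ p_1>0,\dots,p_l>0\}$$

therefore meets every $\Omega_t$, $t>0$. Each $h_i$ has constant sign on $\mathcal Z$, so $\mathcal Z\subset\Omega$.

Apply Lemma 3 with $F=V$, $M=\{g=0\}$, $\varsigma=1$ and the polynomials $p_i$ and $1-V$. For small $\delta$ it gives $y\in\mathcal Z$ with

$$p_i(y)\ge\delta\quad(i=1,\dots,l),\qquad V(y)\le C\delta^{1/D'}. \tag{9}$$

*Step 5: crossing the target.* Fix $x\in\Omega_{t_0}\setminus\mathcal A$ and an essential $g$ at which the maximum $\Lambda(x)$ is attained. Take $y$ as in (9), and let $w=\sum_i\alpha_{g,i}(x)w_i$. The matrix $[Y_jw_i(y)]$ has bounded entries and determinant of modulus at least $\delta$, so its inverse has norm at most $C/\delta$. Hence one of the products, say $X_{i_1}\cdots X_{i_\nu}$ with $\nu\le n$, satisfies

$$|X_{i_1}\cdots X_{i_\nu}w(y)|\ge\eta\doteq c_1\delta\Lambda(x).$$

The constant $c_1$ may be taken as small as we wish.

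Let $\Psi(\tau_1,\dots,\tau_\nu)$ be the value of $w$ at the point reached from $y$ by following the flows of $X_{i_1},\dots,X_{i_\nu}$, in this order, for times $\tau_1,\dots,\tau_\nu$. These flows preserve $g$. On a fixed neighborhood of $0$, the derivatives of $\Psi$ up to order $n+1$ are bounded independently of $x$ and $\delta$. Moreover,

$$\partial_1\cdots\partial_\nu\Psi(0)=X_{i_1}\cdots X_{i_\nu}w(y).$$

This mixed derivative thus has modulus at least $\eta/2$ on a cube $[0,c\eta]^\nu$. Its integral over the cube is a signed sum of the values of $\Psi$ at the vertices. So there is $y'$ with

$$g(y')=0,\qquad\|y'-y\|\le C\eta,\qquad|w(y')|\ge c\eta^{n+1}.$$

If $\nu=0$, simply take $y'=y$.

By (7), $y'\ne x$. Write $y'=x+\lambda_0s_0$, with $s_0\in\mathbb S$ and $0<\lambda_0\le C$. Then (7) gives $|\nabla g(y')^\top s_0|\ge\xi\doteq c\eta^{n+1}$. By Taylor's formula, the two values $g(x+(\lambda_0\pm c_2\xi)s_0)$ have opposite signs and modulus at least $c\xi^2$, for a small constant $c_2$. These signs persist for all directions $s$ with $\|s-s_0\|\le c\xi^2$.

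Each such line contains a zero of $g$ within distance $C\eta$ of $y$. Since $\Lambda$ is bounded on $\Omega_{t_0}$, (9) shows that for small $c_1$ this zero lies in $\mathcal Z$ and has $V\le C\delta^{1/D'}$.

Choose $\delta=cV(x)^{D'}$ with $c$ so small that this value is at most $V(x)/2$. By (8), the probability of halving $V$ is at least

$$c\,\xi^{2(n-1)}\ge cV(x)^{2(n^2-1)(D+D')}\ge cV(x)^{\beta_0}.$$

This proves (6). □

Condition (a) can often be decided from the dimension $n_0$.

**Corollary 1.**

*(i) If $n_0=n$, there is no blind point.*

*(ii) If $n_0=n-1$ and some $\Omega_t$, $t>0$, contains no line segment, there is no blind point. This holds if $\Omega=\{h=0\}$ is compact and $\nabla h\ne0$ at some minimizer.*

*(iii) If $n_0\le n-2$ and $\Omega\ne\mathcal A$, there is a blind point.*

*Proof.* In case (i), every $\mathcal L(x)$ with $x\in\Omega\setminus\mathcal A$ contains a ball.

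In case (ii), $\mathcal L(x)\cap\Omega_t$ contains a manifold of dimension $n-1$. If $x$ were blind, the field $y\mapsto y-x$ would be tangent to this manifold by Lemma 1, and its integral curves would be segments in $\Omega_t$. For the last claim, a regular minimizer gives $n_0=n-1$. An algebraic set that contains a segment contains a whole line, and so is not compact.

In case (iii), choose $t>0$ with $\dim\Omega_t\le n-2$. Every point of $\Omega_t\setminus\mathcal A$ is blind. If there is no such point, then $\Omega\setminus\mathcal A$ is closed. A minimizer $x$ of $f$ on this set has $\mathcal L(x)=\mathcal A$, and is therefore blind. □

Part (i) recovers [1, Thm. 1] and adds the rate (4) to it, with no further assumption. Part (ii) covers, for instance, the minimization of any polynomial on a sphere, which lies outside the scope of that theorem.

**Remark 1.** Omitting the closure in the definition of $\mathcal J_2$ only removes solutions, so (a) still implies (b) and (c). With either convention, (b) holds for all $\omega$ if and only if there is no blind point, since a blind point $x$ belongs to $\mathcal J_2$ when $\omega>V(x)$. The upper bounds also apply to the implementation in [1, Algorithm 1] with the stopping test disabled. Indeed, its accepted coordinate steps lower $f$ by at least $\omega$, which is enough for Lemma 2.

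## IV. Problems with regular constraints

This section shows that the dependence on the degree is caused only by irregular constraints. Let

$$\kappa(n,r)\doteq\min\Big\{r+1,\ \frac{n+r-1}2,\ n-1\Big\}.$$

We use the nonsmooth Łojasiewicz inequality [15, Thm. 3.1]. Let $F$ be a subanalytic function that is continuous on its closed domain. Near each critical point $a$, there are $C$ and $\vartheta\in[0,1)$ such that $|F(y)-F(a)|^\vartheta\le C\|v\|$ for every limiting subgradient $v$ at any $y$ with $F(y)\ne F(a)$.

Let $F$ equal $f$ on $\Omega$ and $+\infty$ elsewhere. By compactness of $\mathcal A$, for small $t_0$ we obtain

$$V(y)\le C\|v\|\qquad\text{for all }y\in\Omega_{t_0},\ v\in\partial F(y). \tag{10}$$

**Theorem 2.** *Suppose that at each point of $\mathcal A$ at most $r$ constraints are active, and that their gradients are linearly independent. Then $\kappa(n,r)$ is admissible for every $\omega>0$.*

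*Proof.* Near each minimizer, use as coordinates the slacks $u_i=-h_i$ of its active constraints, completed by further coordinates $z$. In such a chart, $\Omega=\{u\ge0\}$. Thus $n_0=n$, and there is no blind point. For small $t_0$, compact subsets of finitely many charts cover $\Omega_{t_0}$, so the constants below are uniform.

Let $y\in\Omega_{t_0}$ satisfy $\|\nabla_zf(y)\|\le C\eta$, with $\eta$ small. Consider the box

$$E=\{0\le u_i-u_i(y)\le c\eta^2\ \ \forall i,\quad\|z-z(y)\|\le c\eta\}.$$

It is feasible, has volume at least $c\eta^{n+r}$, and has diameter at most $C\eta$. By Taylor's formula, $f\le f(y)+\eta^2/2$ on $E$ if the constant in its definition is small. Fix $x\in\Omega_{t_0}\setminus\mathcal A$.

First take $y\in\mathcal A$ and $\eta^2=V(x)$. Then $\nabla_zf(y)=0$, and (1) gives

$$\Gamma(x)\ge c\,\eta^{n+r-1}\eta^2=cV(x)^{1+(n+r-1)/2}.$$

The part of $E$ where $\|z-z(y)\|\le c\eta^2$ has volume at least $c\eta^{2n}$ and diameter at most $C\eta^2$. So (1) also gives $\Gamma(x)\ge cV(x)^{1+(n-1)}$.

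Next, as in the analysis of proximal methods [16], let $y$ minimize $f+\frac12\|\cdot-x\|^2$ on $\Omega$. Put $\eta^2=f(x)-f(y)$, so that $\|x-y\|^2\le2\eta^2\le 2t_0$. Stationarity in $z$ gives $\|\nabla_zf(y)\|\le C\eta$. Also $x-y\in\partial F(y)$, so (10) gives

$$V(x)=V(y)+\eta^2\le C\eta.$$

This time $E\subset x+C\eta\mathbb B$, and (1) yields $\Gamma(x)\ge c\eta^{r+2}\ge cV(x)^{1+(r+1)}$.

Apply Lemma 2 to the best of the three estimates. □

In particular, $O(\varepsilon^{-(r+1)})$ iterations suffice at any fixed confidence level. This exponent depends on neither $n$ nor $d$.

## V. Examples

We now show that the exponents above are sharp in the stated senses, and then revisit the example of [1]. The first construction adapts the chains of powers familiar from effective Łojasiewicz inequalities [17].

**Proposition 1.** *Let $n\ge3$ and $d\ge2$. The PMP*

$$\left|\begin{array}{ll}\min&x_1,\\ \text{with}&0\le x_i\le\frac14,\quad i=1,\dots,n,\\ &0\le x_{i+1}-x_i^d\le x_n^d,\quad i=1,\dots,n-1,\end{array}\right.$$

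*has $n_0=n$, and no $\beta<d^n-1$ is admissible for it, for any $\omega$.*

*Proof.* Let $N=d^n$ and $\gamma(\tau)=(\tau,\tau^d,\dots,\tau^{d^{n-1}})$. The map $\tau\mapsto\tau^d$ is $\frac12$-Lipschitz on $[0,\frac14]$. By induction on $i$, every feasible point satisfies

$$0\le x_i-\gamma_i(x_1)\le2x_n^d\le x_n/2.$$

The case $i=n$ gives $x_n\le2x_1^{d^{n-1}}$, and therefore

$$\|x-\gamma(x_1)\|\le Cx_1^N,\qquad x\in\Omega. \tag{11}$$

Thus $\mathcal A=\{0\}$ and $V=x_1$. If $x_1>0$ is small and every $x_{i+1}-x_i^d$ lies in $(0,x_1^N)$, then all constraints hold strictly. Hence $n_0=n$.

Let $t<\omega$ be small, put $w=t^N$, and let $\ell$ be the length of a step from $x\in\Omega_t$. For $\rho\ge w$, consider the points of $\Omega_t$ at distance between $\rho$ and $2\rho$ from $x$. By (11), they can be divided into at most $C\rho/w$ sets of diameter at most $Cw$. The random line meets each of these sets with probability at most $C(w/\rho)^{n-1}$. Since $n\ge3$,

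$$\mathbb P(\rho\le\ell\le2\rho)\le Cw/\rho.$$

Summing over dyadic $\rho$ gives $\mathbb E\ell\le Ct^N\log(1/t)$.

Start at $\gamma(t)$. By Markov's inequality, $\mathbb P(V(x^k)>t/2)\ge1/2$ for all $k\le ct^{1-N}/\log(1/t)$. As $t\downarrow0$, this contradicts (4) for every $\beta<N-1$. □

For $n\ge3$, the worst-case exponent under the assumptions of [1, Thm. 1] therefore lies between $d^n-1$ and $(n-1)(2d-1)^n$. The next construction is a random counterpart of the classical jamming of feasible-direction methods [18].

**Proposition 2.** *Let $n\ge2$, $0\le r\le n$ and $0<\beta<\kappa(n,r)$. There is a PMP with convex objective and linear constraints, satisfying the assumptions of Theorem 2, for which $\beta$ is not admissible for any $\omega$.*

*Proof.* Since $\kappa(n,n)=\kappa(n,n-1)$, we may assume $r\le n-1$. Put $q=n-r-1$, so that $\kappa\doteq\kappa(n,r)=r+\min\{1,q/2\}$. For $x=(u,v,z)\in\mathbb R^r\times\mathbb R\times\mathbb R^q$, minimize

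$$V=U+v^{2p}+\|z\|^2,\qquad U\doteq\textstyle\sum_iu_i,\qquad\text{with }u\ge0.$$

The integer $p$ is chosen below, and empty blocks have norm zero. Start at $(0,\rho,0)$, with $t=\rho^{2p}<\omega$ small. Put $\chi=2p\rho^{2p-1}$, which bounds the slope of $v^{2p}$ on $\Omega_t$. Let $Z=\|z\|$ if $\|z\|\ge\chi/2$, and $Z=0$ otherwise.

*Length of a step.* Consider a step of length $\ell\le1$ from $x\in\Omega_t$. Let $a$ and $b$ be the $u$-block and the $z$-block of its direction, and put $\xi=\chi+2\|z\|\|b\|$. Let $U^+$ be the new value of $U$. Monotonicity of $V$ and feasibility give

$$U^++\|b\|^2\ell^2\le U+\xi\ell,\qquad \|a\|\ell\le U+U^+\le2U+\xi\ell.$$

If $\xi\ell\le U$, the first alternative below holds. Otherwise $\|a\|\le3\xi$ and $\|b\|^2\ell\le2\xi$. This gives the second alternative if $2\|z\|\|b\|\le\chi$, and the third if not:

1. $\ell\le3U/\max\{\|a\|,\chi\}$;
2. $\|a\|\le6\chi$ and $\ell\le\min\{1,4\chi/\|b\|^2\}$;
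3. $Z>0$, $\|a\|\le12Z$ and $\ell\le8Z/\max\{\|b\|,\chi\}$.

A uniform direction can be generated by normalizing a uniform point of the shell $\{1\le\|\zeta\|\le2\}$. So the mean of a nonnegative function that is nonincreasing in $\|a\|$ and $\|b\|$ is at most $C$ times its Lebesgue integral over $\{\|a\|,\|b\|\le1\}$. Integrating the three bounds gives

$$\mathbb E\ell\le C\log(1/t)\,\big(U+\chi^\kappa+Z^{r+1}\big). \tag{12}$$

*Decrease in a step.* If $U>0$, consider the set

$$\{0\le u_i'\le U/(4n)\ \ \forall i,\quad\|(v',z')-(v,z)\|\le U\}.$$

For small $t$, we have $V\le V(x)-U/2$ on it. It has volume at least $cU^n$ and lies within distance $CU$ of $x$.

If $Z>0$, consider the set

$$\{0\le u_i'-u_i\le cZ^2\ \ \forall i,\quad|v'-v|\le cZ,\quad\|z'\|\le Z/2\}.$$

Since $\chi\le2Z$, we have $V\le V(x)-Z^2/2$ on it for small $c$. It has volume at least $cZ^{n+r}$ and lies within distance $CZ$ of $x$.

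By (1), $\Gamma(x)\ge c(U+Z^{r+2})$. The total decrease along the solution is at most $t$, so

$$\sum_{k\ge0}\mathbb E\big(U_k+Z_k^{r+2}\big)\le Ct. \tag{13}$$

*Distance travelled.* By (12), (13) and Hölder's inequality,

$$\mathbb E\sum_{k<K}\ell_k\le C\log(1/t)\Big(t+K\chi^\kappa+(Kt^{r+1})^{1/(r+2)}\Big).$$

Fix $\beta'\in(\beta,\kappa)$ and let $K=\lceil t^{-\beta'}\rceil$. Choose $p$ so large that

$$\min\Big\{\kappa\Big(1-\frac1{2p}\Big)-\beta',\ \frac{r+1-\beta'}{r+2}\Big\}>\frac1{2p}.$$

The expected distance travelled in $K$ steps is then $o(\rho)$ as $t\downarrow0$. With probability tending to one, $v_K>\rho/2$, and hence $V(x^K)>4^{-p}t$. Since $Kt^\beta\to\infty$, this contradicts (4). □

Finally, consider the distance problem of [1, Sec. V], in which $n=3$, $f=\|x\|^2$ and

$$h(x)=10\,(x_3^6-3x_1^2x_2^2x_3^2+x_1^2x_2^4+x_1^4x_2^2)-\|x\|^6+1.$$

In [1], the constraint $h=0$ is replaced by $h\le0$. Theorem 1 shows that the method also converges on the equality formulation. Indeed, Euler's identity gives $y^\top\nabla h(y)=-6$ on $\{h=0\}$, so the surface is smooth. If $y$ is a minimizer, then so is $-y$. The tangent planes at these two points are $\{x:\nabla h(y)^\top x=\mp6\}$, which are disjoint. By Lemma 1, no point is blind.

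For the inequality formulation, Theorem 2 applies with $r=1$ and gives $\mathbb EV(x^k)=O(k^{-2/3})$.

## VI. Conclusions

For polynomial problems with compact feasible sublevel sets, the method of [1] has only two possible behaviors. Either some solution remains forever at a blind point, or all solutions approach the global minimizers at a polynomial rate, with exponent at most $C_nd^n$. For each fixed $n\ge3$, this order in $d$ cannot be lowered. With at most $r$ active constraints and independent active gradients at every minimizer, the best exponent valid for all degrees is $\kappa(n,r)$.

The constants in (4) depend on the problem and have not been estimated. The lower bounds concern the worst starting point in a sublevel set, in keeping with the uniform notion of attractivity used in [1]. The best dimensional factor in front of $d^n$, and the optimal order in $d$ for $n=2$, are not determined here.
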